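\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remk}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{How Likely Is a Randomly Row-Scaled Ensemble of Matrices to Nearly Lose Rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $K$ matrices of full column rank, multiply every row of each by its own random coefficient, and place the results side by side. Naderializadeh, El Gamal and Avestimehr characterized the almost sure rank of this concatenation. We determine how likely it is to lie within distance $\eps$ of a matrix of still smaller rank. Suppose that the coefficients have a bounded joint density that is bounded below near the origin and decays fast enough, as every nondegenerate Gaussian density does. Then this probability has exact order $\eps^{\beta d}\log^{\kappa-1}(1/\eps)$ as $\eps\to0$, where $\beta=1$ in the real case and $\beta=2$ in the complex case. The integer $d$ has a combinatorial formula in terms of sparse subspaces, and $\kappa$ is the length of a longest chain of such subspaces that satisfies an explicit rank condition. The result extends to random linear combinations of arbitrary rank-one matrices. As an application, under the same assumption on the fading, we find the zero-forcing diversity order of every linear scheme for topological interference management.
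\end{abstract}

\section{Introduction}\label{sec:intro}
Let $B_1,\ldots,B_K$ be fixed matrices with $n$ rows and full column rank, and let $\Lambda_1,\ldots,\Lambda_K$ be random diagonal matrices. Naderializadeh, El Gamal and Avestimehr \cite{NEA} gave a necessary and sufficient condition for
\[
B_D=[\Lambda_1B_1\quad\Lambda_2B_2\quad\cdots\quad\Lambda_KB_K]
\]
to lose a prescribed amount of rank almost surely. Their theorem identifies the almost sure rank $\rho$, and so it says that the singular value $\sigma_\rho(B_D)$ is positive and that all later ones vanish. It does not say how small $\sigma_\rho(B_D)$ is likely to be. Since $\sigma_\rho(B_D)$ is the distance from $B_D$ to the matrices of rank less than $\rho$, we ask: how does $\Prob(\sigma_\rho(B_D)\le\eps)$ depend on the design of $B_1,\ldots,B_K$ when $\eps$ is small?

The question matters as soon as there is noise. In a wireless network the $B_i$ are beamforming matrices and the $\Lambda_i$ hold the fading coefficients. Ranks determine how many symbols a receiver can separate, while small singular values determine how often the separation amplifies the noise too much. Two designs with the same ranks can differ greatly in this respect.

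If every $B_i$ is the all-ones vector and $K\le n$, then $B_D$ is an unstructured $n\times K$ matrix. For real Gaussian entries the tail is then of order $\eps^{n-K+1}$; see \cite{Edelman,RV}. In general, however, entries share coefficients, the matrix may be neither injective nor surjective, and a near loss of rank may arise from several moderately unlikely events that occur together.

Earlier work on the general case is algebraic. The almost sure rank also follows from Lov\'asz's formula for spaces spanned by rank-one matrices \cite{Lovasz}, which rests on matroid intersection \cite{Edmonds}. When $B_D$ has full rank almost surely, the codimension of the set of coefficients at which the rank drops can be read from the work of Conca, De Negri and Gorla \cite[Theorems 2.2 and 3.1]{CDG}, and it equals our integer $d$. A codimension alone does not determine a tail probability (Remark~\ref{rem:scope}). Bath and Musta\c{t}\u{a} \cite{BM} prove inequalities between the log canonical thresholds of an ideal of maximal minors and of its incidence variety. In a different regime, where independent entries follow a zero pattern and the dimension grows, the spectrum near zero has been related to longest chains of blocks \cite{KR} and to maximum matchings \cite{HYLA}.

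In this paper we show, for every fixed design and under the density assumption (D) below, that the tail has exact order $\eps^{\beta d}\log^{\kappa-1}(1/\eps)$, and we identify $d$ and $\kappa$. The rank is governed by the maximum of a set function that already appears in \cite{NEA}. The exponent $d$ is one plus the margin by which this maximum exceeds the value at its best competitor. No full-rank assumption is made, so aligned designs are included, and the theorem of \cite{NEA} is recovered along the way.

The proof has five steps. We first split the matrix into a tall part and a wide part, in the manner of Dulmage and Mendelsohn \cite{DM,Hirai}. Next we sort approximate null vectors by flags of subspaces, a standard device for integrals attached to hyperplane arrangements \cite{MV,KW}. Each matrix is weighted by the volume of its approximate null vectors, which is a metric analogue of the fiber count in \cite{BM}. In the third step this weight removes the superfluous logarithms of a union bound. The last two steps move an extremal configuration into general position and obtain a matching lower bound near it.

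We then turn to topological interference management \cite{Jafar,NEA}, in which the transmitters know only which links are present. The diversity order of zero-forcing is well known for unstructured fading matrices \cite{KCM}. We give a formula for it at each receiver, for any topology and any linear scheme, when the fading satisfies (D).

\section{Problem Formulation and Main Result}\label{sec:model}
Let $\F=\mathbb{R}$ and $\beta=1$, or $\F=\mathbb{C}$ and $\beta=2$. Each $B_i\in\F^{n\times m_i}$ has rank $m_i\ge1$, and $m=\sum_i m_i$. The diagonal entries of the $\Lambda_i$ form a vector $x\in\F^E$, where $E=[K]\times[n]$. We assume:
\begin{itemize}
\item[(D)] $x$ has a joint density $f$ that is at least a positive constant on a neighborhood of $0$, and $f(x)\le C(1+|x|)^{-\beta|E|}$ for some constant $C$.
\end{itemize}
The coefficients need not be independent or centered.

\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$ and let $\cB_i$ be the column space of $B_i$. As in \cite{NEA}, the \emph{sparse subspace} $\cS_J$ consists of the vectors of $\F^n$ supported in $J\subseteq[n]$. Dimensions are taken over $\F$, and $\vol$ is Lebesgue measure. Singular values are listed in decreasing order, and $\smin(M)=\min_{|z|=1}|Mz|$. A disc in $\mathbb{R}$ is an interval. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed matrices and on $f$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

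Define
\[
\phi(J)=\sum_{i=1}^K\dim(\cS_J\cap\cB_i)-|J|,\qquad \tau_0=\max_{J\subseteq[n]}\phi(J),\qquad \rho=m-\tau_0.
\]
One maximizer of $\phi$ is contained in all the others (see Step 1). We call it $J_0$.

\begin{defn}\label{def:d}
A set $J$ is \emph{competing} if $J\not\supseteq J_0$, or if $\cS_J\cap\cB_i\not\subseteq\cS_{J_0}$ for some $i$. Put
\[
d=1+\tau_0-\max\{\phi(J): J\text{ competing}\}\ \ge 1 .
\]
A competing set that attains this maximum is \emph{critical}.
\end{defn}

Let $U_J=\{(z_1,\ldots,z_K)\in\F^m: B_iz_i\in\cS_J\text{ for all }i\}$. For every $x$, the matrix $B_D(x)$ maps $U_J$ into $\cS_J$.

\begin{defn}\label{def:kappa}
A \emph{critical chain of length $k$} is a strictly increasing sequence of $k+1$ sets, of which one is $J_0$ and the others are critical. Its $k$ \emph{blocks} are the maps $U_{J'}/U_J\to\cS_{J'}/\cS_J$ induced by $B_D(x)$ for consecutive members $J\subset J'$. A vector $x\in\F^E$ is a \emph{witness} for the chain if $\rank B_D(x)=\rho-1$ and no block has full rank. Let $\kappa$ be the largest length of a critical chain that has a witness.
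\end{defn}

Thus $\kappa$ counts how many blocks can degenerate together while the whole matrix loses only one unit of rank.

\begin{thm}\label{thm:main}
Assume (D). Then $\rank B_D=\rho$ almost surely, $1\le\kappa\le\rho$, and
\begin{equation}\label{eq:main}
\Prob\big(\sigma_\rho(B_D)\le\eps\big)\asymp\eps^{\beta d}\log^{\kappa-1}(1/\eps),\qquad 0<\eps\le\tfrac12 .
\end{equation}
If $f$ is also continuous, the ratio of the two sides tends to a finite positive limit as $\eps\to0$.
\end{thm}

\begin{ex}
If $K\le n$ and each $B_i$ is the all-ones vector, then $J_0=\emptyset$ and $[n]$ is the only competing set. Hence $d=n-K+1$ and $\kappa=1$, as expected for an unstructured matrix.
\end{ex}

\begin{ex}
Let $K=2$, $n=4$ and $m_1=m_2=2$. Suppose that in each $B_i$ the last row is zero and any two other rows are independent. This is an aligned design of the kind considered in \cite[Example 2]{NEA}. Here $J_0=[3]$ and $\rho=3$. The critical sets are $\emptyset$ and the two-element subsets of $[3]$, and $d=2$. The chain $\emptyset\subset[2]\subset[3]$ has a witness: set the coefficients in row $3$ to zero, and choose nonzero coefficients in rows $1,2$ that make the first block singular. The tail therefore has order $\eps^{2\beta}\log(1/\eps)$.
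\end{ex}

\begin{ex}\label{ex:kappa}
Let each of $a,b\in\F^3$ have distinct entries, and take
\[
B_1=\begin{bmatrix}1&1&1&0&0\\a_1&a_2&a_3&1&0\end{bmatrix}^T,\qquad
B_2=\begin{bmatrix}1&1&1&0&0\\b_1&b_2&b_3&0&1\end{bmatrix}^T .
\]
The numbers $\dim(\cS_J\cap\cB_i)$ do not depend on $a,b$. We have $J_0=\emptyset$, $\rho=4$ and $d=2$, and the critical sets are the supersets of $[3]$. Let $\lambda,\mu\in\F^3$ list the first three diagonal entries of $\Lambda_1,\Lambda_2$. All blocks of a chain of length three degenerate exactly when $\lambda,\mu$ are linearly dependent and rows $4,5$ of $B_D$ vanish.

If $\mathbf 1,a,b$ are independent, then $\lambda=\mu=\mathbf 1$ gives such a matrix of rank $3$, so $\kappa=3$. If $a=b$, every such matrix has rank at most $2$. In that case $\kappa=2$, since taking $\lambda=\mu=\mathbf 1$ with row $4$ zero and row $5$ nonzero gives a witness for $\emptyset\subset[3]\subset[4]$. Hence no formula for $\kappa$ can use only the numbers $\dim(\cS_J\cap\cB_i)$.
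\end{ex}

\begin{remk}
Put $R=\min(m,n)$. Condition (C2) of \cite[Theorem 1]{NEA} requires that $\max\phi\ge\tau$ for every sub-ensemble of $R$ columns. By the first assertion of Theorem~\ref{thm:main}, whose proof uses only that $x$ has a density, this means that any $R$ columns of $B_D$ almost surely have rank at most $R-\tau$. This is equivalent to $\rank B_D\le R-\tau$, so we recover that theorem. The new assertion is \eqref{eq:main}, together with the limit. It implies, for instance, that the pseudoinverse of $B_D$ has a finite moment of order $p>0$ if and only if $p<\beta d$.
\end{remk}

\begin{remk}\label{rem:scope}
Some lower bound on $f$ is needed: if $K=1$ and the coefficients stay away from zero, then so does $\sigma_\rho(B_D)$. It also matters that each coefficient multiplies a matrix of rank one. For independent Gaussian $x_1,x_2$, the matrix $\left[\begin{smallmatrix}x_1&x_2\\0&x_1\end{smallmatrix}\right]$ is singular in codimension one, but the tail of its least singular value has order $\eps^{\beta/2}$.
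\end{remk}

The combinatorial formula for the exponent cannot be extended to the next singular value $\sigma_{\rho-1}$. This follows from the next claim, which is proved in Appendix~\ref{app:next}.

\begin{claim}\label{claim:next}
Assume (D). Let $B_1$ and $B_2$ have rows $(1,a_t)$ and $(1,b_t)$, $t\in[4]$, where the $a_t$ are distinct and the $b_t$ are distinct. All such designs have the same numbers $\dim(\cS_J\cap\cB_i)$, and $\rho=4$. If $a=b$, then $\Prob(\sigma_3(B_D)\le\eps)\gtrsim\eps^{3\beta}$. If $a$ and $b$ have different cross-ratios, then $\Prob(\sigma_3(B_D)\le\eps)\lesssim\eps^{4\beta}\log^2(1/\eps)$.
\end{claim}

\section{Proof of the Main Result}\label{sec:proof}
Steps 1--3 establish the rank formula and the upper bound in \eqref{eq:main}, and Steps 4 and 5 establish the lower bound. The existence of the limit is deduced in Appendix~\ref{app:limit}.

\subsection{Step 1: Covers and Block Triangular Form}
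We work with a class of matrices that is closed under transposition. A \emph{rank-one family} is a map
\[
A(x)=\sum_{e\in E}x_e\,u_ev_e:X\to Y,\qquad x\in\F^E,
\]
where $E$ is finite, $X,Y$ are finite-dimensional inner product spaces, $u_e\in Y$, and $v_e$ is a linear functional on $X$. Quotient and dual spaces carry the induced inner products. For a subspace $U\subseteq X$, put
\[
\Gamma(U)=\spn\{u_e: v_e|_U\ne0\}.
\]
For a vector $z$ we write $\Gamma(z)=\Gamma(\F z)=\{A(x)z:x\in\F^E\}$.

A \emph{cover} is a pair of subspaces $(U,W)$ with $\Gamma(U)\subseteq W$. Put $\phi(U,W)=\dim U-\dim W$. The componentwise sum and intersection of two covers are covers, and their values of $\phi$ have the same total as those of the original two. Hence the covers that attain $\tau_0=\max\phi$ have a least element $(U_0,W_0)$, and $W_0=\Gamma(U_0)$. Set
\[
\rho=\dim X-\tau_0=\dim W_0+\dim(X/U_0).
\]
Clearly $\rank A(x)\le\rho$. We assume that $A$ is not identically zero, so that $\rho\ge1$.

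Call a cover \emph{competing} if $W\not\supseteq W_0$ or $U\not\subseteq U_0$. At least one of $(0,0)$ and $(X,Y)$ is competing. Define $d$, critical covers, critical chains, witnesses and $\kappa$ as in Definitions~\ref{def:d} and~\ref{def:kappa}, with covers in place of sets and $(U_0,W_0)$ in place of $J_0$. The blocks are now the induced maps $U'/U\to W'/W$.

\begin{thm}\label{thm:general}
Let $A$ be a rank-one family that is not identically zero, and let $x$ satisfy (D). Then all conclusions of Theorem~\ref{thm:main} hold for $A(x)$.
\end{thm}

To deduce Theorem~\ref{thm:main}, let $u_{(i,t)}$ be the $t$th unit vector and let $v_{(i,t)}(z)=(B_iz_i)_t$. For any cover $(U,W)$ we have $\Gamma(U)=\cS_J$ for some $J$, and then $U\subseteq U_J$ and $\cS_J\subseteq W$. The cover $(U_J,\cS_J)$ has a larger value of $\phi$ unless it equals $(U,W)$, and it is competing if $(U,W)$ is. So all maximizing covers and all critical covers have this form. Since $\phi(U_J,\cS_J)=\phi(J)$, the two sets of definitions agree.

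We now prove Theorem~\ref{thm:general}. Let $x_-$ collect the variables $x_e$ with $u_e\in W_0$, and let $x_+$ collect the others, for which necessarily $v_e|_{U_0}=0$. In orthonormal bases adapted to $U_0$ and $W_0$,
\begin{equation}\label{eq:split}
A(x)=\begin{bmatrix}A_-(x_-)^T&*\\0&A_+(x_+)\end{bmatrix}.
\end{equation}
Here $A_+:X/U_0\to Y/W_0$ and $A_-:W_0^*\to U_0^*$ are rank-one families in disjoint sets of variables. The dimensions of their domains add up to $\rho$.

Call a rank-one family \emph{$d$-expanding} if $\dim\Gamma(V)\ge\dim V+d-1$ for every nonzero subspace $V$ of its domain, and call such a $V$ \emph{tight} if equality holds. A \emph{tight chain of length $b$} is a chain $0=V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_b$ with $V_1,\ldots,V_b$ tight. Its blocks are the induced maps $V_j/V_{j-1}\to\Gamma(V_j)/\Gamma(V_{j-1})$. The first block has $d-1$ more rows than columns and the others are square, so each has full rank exactly when it is injective.

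Let $s_\pm=\smin(A_\pm)$, and let $w_\pm$ be the product of the remaining singular values of $A_\pm$. If the domain of $A_\pm$ is zero, put $s_\pm=w_\pm=1$. Finally, let $w=\prod_{k<\rho}\sigma_k(A)$.

\begin{lem}\label{lem:split}
The following hold.
\begin{itemize}
\item[(a)] Both $A_+$ and $A_-$ are $d$-expanding, and at least one has a tight subspace. Critical chains of length $k$ correspond to pairs of tight chains, one for $A_+$ and one for $A_-$, of total length $k$. The blocks agree up to transposition.
\item[(b)] For either sign, $\rank A\le\rho-\dim\ker A_\pm$, with equality if $A_\mp$ is injective.
\item[(c)] We have $\sigma_\rho(A)\,w=s_+s_-w_+w_-$. If $\|A\|\le1$, then $\sigma_\rho(A)\ge s_+s_-/3$.
\end{itemize}
\end{lem}

\begin{proof}
(a) A competing cover $(U,W)$ that contains $(U_0,W_0)$ corresponds to the cover $(V,V')=(U/U_0,W/W_0)$ of $A_+$. A competing cover contained in $(U_0,W_0)$ corresponds to the cover $(V,V')$ of $A_-$ formed by the annihilators of $W$ in $W_0^*$ and of $U$ in $U_0^*$. In each case this is a bijection onto the covers with $V\ne0$, and
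\[
\dim V'-\dim V=\tau_0-\phi(U,W)\ge d-1 .
\]
Taking $V'=\Gamma(V)$ proves expansion. Equality holds exactly when $V$ is tight and $V'=\Gamma(V)$, which gives the correspondence of chains and blocks.

Now let $(U,W)$ be any critical cover. The values of $\phi$ at its sum and its intersection with $(U_0,W_0)$ are at most $\tau_0$ and add up to $\tau_0+\phi(U,W)$. So both are at least $\phi(U,W)$. The sum is competing if $U\not\subseteq U_0$, and the intersection is competing if $W\not\supseteq W_0$. One of them is therefore critical, and it yields a tight subspace.

(b) By \eqref{eq:split}, $\rank A\le\dim W_0+\rank A_+$, with equality if $A_-^T$ is onto. Likewise $\rank A\le\rank A_-+\dim(X/U_0)$, with equality if $A_+$ is injective.

(c) Every nonzero entry of \eqref{eq:split} lies in a top row or a right column, and there are $\rho$ such rows and columns in all. A nonzero $\rho\times\rho$ minor must use all of them. A minor that does so is the product of a maximal minor of $A_-$ and one of $A_+$. Summing squared moduli gives the identity. If $s_+s_->0$, compress \eqref{eq:split} to a $\rho\times\rho$ block triangular matrix by discarding the kernel of $A_-^T$ and the orthogonal complement of the range of $A_+$. The inverse of this matrix has norm at most $s_+^{-1}+s_-^{-1}+(s_+s_-)^{-1}\le3/(s_+s_-)$. Compression does not increase $\sigma_\rho$.
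\end{proof}

Fix a product $Q$ of closed discs centered at $0$, so small that $\|A(x)\|\le1$ and $f\gtrsim1$ on $Q$. Let $G\ge0$ be measurable and positively homogeneous of degree one, and put $\Phi(\eps)=\vol\{x\in Q:G(x)\le\eps\}$. By (D), $f\lesssim2^{-k\beta|E|}$ on $2^kQ\setminus2^{k-1}Q$. Rescaling gives
\begin{equation}\label{eq:reduce}
\Phi(\eps)\lesssim\Prob(G\le\eps)\lesssim\sum_{k\ge0}\Phi(2^{-k}\eps).
\end{equation}
It therefore suffices to prove \eqref{eq:main} with probability replaced by volume in $Q$.

\subsection{Step 2: Flags of Approximate Null Vectors}
Let $D$ be a $d$-expanding family whose domain has dimension $\ell\ge1$, with $\|D(x)\|\le1$ on a product of discs $Q$ centered at $0$. In this step $u_e$, $v_e$ and $\Gamma$ refer to $D$. By expansion, the $v_e$ span the dual of the domain.

Fix an integer $N\ge0$ and put $\delta=2^{-N}$. Given a unit vector $z$, choose $\zeta_\ell,\zeta_{\ell-1},\ldots,\zeta_1$ in this order, letting $\zeta_k$ minimize $|v_e(z)|$ among the $v_e$ outside $\spn(\zeta_{k+1},\ldots,\zeta_\ell)$. Ties are broken by a fixed order on $E$. There are finitely many possible bases $\pi=(\zeta_1,\ldots,\zeta_\ell)$. Each determines a flag and a list of integers,
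\[
V_k=\{\zeta_{k+1}=\cdots=\zeta_\ell=0\}\quad(0\le k\le\ell),\qquad a_k=\dim\Gamma(V_k)-k+1\quad(1\le k\le\ell).
\]
Here $a_k\ge d$, with equality exactly when $V_k$ is tight. By construction $|\zeta_k(z)|$ is nonincreasing in $k$, and $|\zeta_1(z)|\asymp1$. Moreover,
\begin{equation}\label{eq:greedy}
|v_e(z)|\ge|\zeta_k(z)|\quad\text{whenever }v_e|_{V_k}\ne0.
\end{equation}

Let $t_k$ be the least of $1,\frac12,\ldots,\delta$ that is at least $|\zeta_k(z)/\zeta_1(z)|$. Put $t_{\ell+1}=\delta$ and $g_k=\log_2(t_k/t_{k+1})$. Then $g\in\mathbb{Z}_{\ge0}^\ell$ has sum $|g|=N$. We call $(\pi,g)$ the \emph{type} of $z$ at level $N$. Note that
\begin{equation}\label{eq:type}
|\zeta_k(z)|\lesssim t_k,\qquad |\zeta_k(z)|\gtrsim t_k\ \text{ if }t_k>\delta,\qquad \dist(z,V_k)\lesssim t_{k+1}.
\end{equation}
Let $\nu$ be the uniform probability measure on the unit sphere. For any $\pi$ and $g$, with $\delta=2^{-|g|}$, define
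\[
h_{\pi,g}(x)=\delta^{-\beta(\ell-1)}\,\nu\{z\text{ of type }(\pi,g):|D(x)z|\le2\delta\}.
\]

\begin{lem}\label{lem:flags}
The following hold on $Q$.
\begin{itemize}
\item[(a)] If $\smin(D(x))\le\delta=2^{-N}$, then
\[
\sum_\pi\sum_{|g|=N}h_{\pi,g}(x)\gtrsim\prod_{k<\ell}\max\big(\sigma_k(D(x)),\delta\big)^{-\beta}\ge1 .
\]
\item[(b)] $\int_Qh_{\pi,g}\,dx\lesssim2^{-\beta\sum_ka_kg_k}$.
\item[(c)] If $h_{\pi,g}(x)>0$ and $0\le j<k\le\ell$, then the map $V_k/V_j\to\Gamma(V_k)/\Gamma(V_j)$ induced by $D(x)$ has $\smin\lesssim2^{-g_k}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Use a basis of right singular vectors of $D(x)$. A unit vector whose $k$th coordinate has modulus at most $\delta/(\ell\max(\sigma_k,\delta))$ for every $k<\ell$ satisfies $|D(x)z|\le2\delta$. These vectors have $\nu$-measure $\gtrsim\prod_{k<\ell}(\delta/\max(\sigma_k,\delta))^\beta$.

(b) Fix $z$ of type $(\pi,g)$ and write $c_k=\dim\Gamma(V_k)$. Build a basis of $\Gamma(V_\ell)$ in stages, adding at stage $k$ exactly $c_k-c_{k-1}$ vectors $u_e$ with $v_e|_{V_k}\ne0$. Fix all variables that do not belong to this basis. The inequality $|D(x)z|\le2\delta$ then confines each remaining product $x_ev_e(z)$ to a disc of radius $O(\delta)$. By \eqref{eq:greedy} and \eqref{eq:type}, a variable from stage $k$ is confined to a disc of radius $O(\delta/t_k)$. When $t_k=\delta$, this holds simply because $Q$ is bounded. Hence
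\[
\vol\{x\in Q:|D(x)z|\le2\delta\}\lesssim\prod_k(\delta/t_k)^{\beta(c_k-c_{k-1})}=2^{-\beta\sum_kc_kg_k}.
\]
By \eqref{eq:type}, the vectors of this type have $\nu$-measure
\[
\lesssim\prod_{k=2}^{\ell}t_k^\beta=\delta^{\beta(\ell-1)}2^{\beta\sum_k(k-1)g_k}.
\]
Multiplying the two bounds proves (b).

(c) We may assume $g_k>0$, so that $t_k>\delta$. Take $z$ of type $(\pi,g)$ with $|D(x)z|\le2\delta$. Let $z'\in V_k$ have the same coordinates $\zeta_1,\ldots,\zeta_k$ as $z$. Then $|z-z'|\lesssim t_{k+1}$, and so $|D(x)z'|\lesssim t_{k+1}$. Since $\zeta_k$ vanishes on $V_j$, we have $\dist(z',V_j)\gtrsim t_k$. The ratio of these bounds is $2^{-g_k}$.
\end{proof}

Parts (a) and (b) give $\vol\{x\in Q:\smin(D)\le2^{-N}\}\lesssim(N+1)^{\ell-1}2^{-\beta dN}$. By homogeneity, a $d$-expanding family with $d\ge1$ is therefore injective for almost every $x$. Lemma~\ref{lem:split} now shows that $\rank A=\rho$ almost everywhere.

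\begin{claim}\label{claim:kappa}
We have $1\le\kappa\le\rho$.
\end{claim}

\begin{proof}
A tight chain is no longer than the dimension of the domain, so $\kappa\le\rho$. Let $V$ be tight for $D\in\{A_+,A_-\}$. Then $D$ is block triangular. Its diagonal blocks are $V\to\Gamma(V)$ and the induced map on the quotients, and they involve disjoint sets of variables. The second block is $1$-expanding, since $\dim\Gamma(V')-\dim\Gamma(V)\ge\dim V'-\dim V$ for $V'\supseteq V$.

Choose $x$ at which both blocks and the other family are injective. Set the variables of the first block to zero one at a time. Its rank changes by at most one at each step and ends at zero, so at some point its kernel is a line. At that point $\ker D$ is the same line, and $\rank A=\rho-1$ by Lemma~\ref{lem:split}(b). This is a witness for a chain of length one.
\end{proof}

\subsection{Step 3: The Upper Bound}
Apply Step 2 to both $A_+$ and $A_-$, omitting a family whose domain is zero. In this step $\pi$ denotes the pair of bases, $g\in\mathbb{Z}_{\ge0}^\rho$ is the concatenation of the two vectors $g$, and $h_{\pi,g}(x)$ is the product of the two functions. Let $g^*$ be the $(\kappa+1)$th largest entry of $g$, with $g^*=0$ if $\kappa=\rho$. The next lemma shows that types with more than $\kappa$ large entries contribute little.

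We use the \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $G_1,G_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $G_2$ vanishes wherever $G_1$ does, then $|G_2|\le C|G_1|^\theta$ for some $C,\theta>0$.

\begin{lem}\label{lem:gain}
There is $\theta>0$ such that $\int_Qw^{1/2}h_{\pi,g}\,dx\lesssim2^{-\beta d|g|-\theta g^*}$ for all $\pi$ and $g$.
\end{lem}

\begin{proof}
Recall that $w\le1$ on $Q$. If $g^*=0$, apply Lemma~\ref{lem:flags}(b). Otherwise select $\kappa+1$ largest entries of $g$. If one of the corresponding flag subspaces is not tight, then its $a_k$ is at least $d+1$, and Lemma~\ref{lem:flags}(b) gives the bound for any $\theta\le1$.

Suppose that all of them are tight. They then form a critical chain of length $\kappa+1$. Let $G(x)$ be the largest value of $\smin$ among its blocks. If $G(x)=0$, then $A_+$ or $A_-$ has a nonzero kernel, so $\rank A(x)\le\rho-1$. The chain has no witness, so in fact $\rank A(x)\le\rho-2$ and $w(x)=0$. The \L{}ojasiewicz inequality gives $w^{1/2}\lesssim G^\theta$ on $Q$. Only finitely many chains arise, so one $\theta\in(0,1]$ serves for all. By Lemma~\ref{lem:flags}(c), $G\lesssim2^{-g^*}$ wherever $h_{\pi,g}>0$. Lemma~\ref{lem:flags}(b) finishes the proof.
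\end{proof}

Let $L\ge3$ be an integer, and let $x\in Q$ satisfy $\sigma_\rho(A(x))\le2^{-L}$. Outside a null set there are integers $N_\pm\ge0$ with $2^{-N_\pm-1}<s_\pm\le2^{-N_\pm}$. Put $T=N_++N_-$. Lemma~\ref{lem:split}(c) gives $T\ge L-3$ and $w_+w_-\le2^{T-L+2}w$. Since $w_+w_-\le1$, Lemma~\ref{lem:flags}(a) yields
\[
1\lesssim(w_+w_-)^\beta\sum_\pi\sum_{|g|=T}h_{\pi,g}(x)\lesssim2^{(T-L)/2}\sum_\pi\sum_{|g|=T}w(x)^{1/2}h_{\pi,g}(x).
\]
The number of $g$ with $|g|=T$ and $g^*=j$ is $O((T+1)^{\kappa-1}(j+1)^\rho)$. Indeed, all but $\kappa$ entries are at most $j$, and one of those $\kappa$ entries is determined by the sum. We sum over $T$, integrate, and apply Lemma~\ref{lem:gain}:
\begin{align*}
\vol\{x\in Q:\sigma_\rho(A)\le2^{-L}\}
&\lesssim\sum_{T\ge L-3}2^{(T-L)/2-\beta dT}(T+1)^{\kappa-1}\sum_{j\ge0}(j+1)^\rho2^{-\theta j}\\
&\lesssim2^{-\beta dL}L^{\kappa-1}.
\end{align*}
The last step uses $\beta d>\frac12$. This proves the upper bound in \eqref{eq:main}.

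\subsection{Step 4: Witnesses in General Position}
Let $D$ again be a $d$-expanding family. Given a tight chain $(V_j)_{j=0}^b$, write $\Gamma_j=\Gamma(V_j)$. All its blocks are noninjective at $x$ exactly when there are vectors
\begin{equation}\label{eq:incidence}
z_j\in V_j\setminus V_{j-1}\quad\text{with}\quad D(x)z_j\in\Gamma_{j-1},\qquad j\in[b].
\end{equation}
Call $x$ \emph{regular} for the chain if these vectors can be chosen so that also $\Gamma_{j-1}+\Gamma(z_j)=\Gamma_j$ for all $j$.

\begin{lem}\label{lem:regular}
Let $p$ be a polynomial in $x$ over $\F$. Suppose that all blocks of some tight chain of length $b\ge1$ are noninjective at some $x\in\F^E$ with $p(x)\ne0$. Then some tight chain of length $b$ has a regular point $x^*\in\F^E$ with $p(x^*)\ne0$.
\end{lem}

\begin{proof}
Among the chains that satisfy the hypothesis, take one that minimizes $\sum_j\dim V_j$. We work with complex varieties, complexifying all spaces if $\F=\mathbb{R}$. Let $\mathcal{X}$ be the set of solutions $(x,z_1,\ldots,z_b)$ of \eqref{eq:incidence} in $\mathbb{C}^E\times\prod_j(V_j\setminus V_{j-1})$. Since $D(x)z_j$ always lies in $\Gamma_j$, this set is defined by $\dim\Gamma_b$ equations. Every irreducible component therefore has codimension at most $\dim\Gamma_b$. Fix a component $\mathcal{X}_0$ on which $p$ is not identically zero.

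Given $z_j$, let $V_j'$ be the subspace of $V_j$ cut out by all the $v_e$ that vanish on both $V_{j-1}$ and $z_j$. Then
\[
V_{j-1}\subsetneq V_j'\subseteq V_j,\qquad \Gamma(V_j')=\Gamma_{j-1}+\Gamma(z_j).
\]
There are finitely many possibilities for $V_j'$, all defined over $\F$. The vectors $z_j$ that produce a given $V_j'$ form a Zariski open subset of $V_j'$. Partition $\mathcal{X}$ into strata according to $(V_1',\ldots,V_b')$.

For fixed $z_j$, the $j$th condition in \eqref{eq:incidence} is a linear system in $x$ of rank $\dim\Gamma(V_j')-\dim\Gamma_{j-1}$. It involves only those $x_e$ for which $v_e$ vanishes on $V_{j-1}$ but not on $V_j$, because $v_e|_{V_{j-1}}\ne0$ implies $u_e\in\Gamma_{j-1}$. The $b$ systems thus involve disjoint sets of variables. Each stratum is therefore a vector bundle, defined over $\F$, over a nonempty open subset of $\prod_jV_j'$. In particular, its $\F$-points are Zariski dense in it. Since $\dim V_j=\dim\Gamma_j-d+1$, its codimension is
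\[
\sum_j\big(\dim V_j-\dim V_j'+\dim\Gamma(V_j')-\dim\Gamma_{j-1}\big)
=\dim\Gamma_b+\sum_j\big(\dim\Gamma(V_j')-\dim V_j'-d+1\big).
\]
Every term of the last sum is nonnegative.

Some stratum meets $\mathcal{X}_0$ in a dense subset. Its codimension is at most $\dim\Gamma_b$, so all its subspaces $V_j'$ are tight. It contains an $\F$-point $(x^*,z_1,\ldots,z_b)$ with $p(x^*)\ne0$.

All blocks of the tight chain $(V_j')$ are noninjective at $x^*$. The first one annihilates $z_1$. For $j\ge2$, the block on $V_j'/V_{j-1}'$ is block triangular with square diagonal blocks on $V_{j-1}/V_{j-1}'$ and $V_j'/V_{j-1}$, and the latter annihilates $z_j$. Minimality now forces $V_j'=V_j$ for all $j$. Hence $x^*$ is regular.
\end{proof}

\subsection{Step 5: The Lower Bound}
\begin{lem}\label{lem:lower}
Let $x^*$ be regular for a tight chain of length $b\ge1$, and suppose that $\dim\ker D(x^*)=1$. For every fixed neighborhood $\Omega$ of $x^*$ and all sufficiently small $\delta$,
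\[
\vol\{x\in\Omega:\smin(D(x))\le\delta\}\gtrsim\delta^{\beta d}\log^{b-1}(1/\delta).
\]
\end{lem}

\begin{proof}
Let $\ell$ be the dimension of the domain. Shrink $\Omega$ so that it is bounded and the first $\ell-1$ singular values of $D$ are bounded below on it. Put $X_j=V_j\cap V_{j-1}^\perp$. The conditions on $z_j$ depend only on the line it spans modulo $V_{j-1}$, so we may take $z_j$ to be a unit vector in $X_j$.

By regularity there is a set $E_j\subseteq E$ such that $v_e(z_j)\ne0$ for $e\in E_j$ and $(u_e)_{e\in E_j}$ is a basis of $\Gamma_j$ modulo $\Gamma_{j-1}$. For $e\in E_j$ we have $u_e\notin\Gamma_{j-1}$, and hence $v_e|_{V_{j-1}}=0$. With $E'=\bigcup_jE_j$, the vectors $(u_e)_{e\in E'}$ form a basis of $\Gamma_b$. By tightness,
\begin{equation}\label{eq:sizes}
|E_1|=\dim X_1+d-1,\qquad |E_j|=\dim X_j\quad(j\ge2).
\end{equation}

Let $0<\eta\le\frac18$. For each sequence $1=t_1>t_2>\cdots>t_b\ge\delta/\eta$ of integer powers of $\eta$, let $Z_t$ consist of the vectors $z=\bar z+z''$ with
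\[
\bar z=\sum_jt_jz_j',\qquad z_j'\in X_j,\quad|z_j'-z_j|\le\eta,\qquad z''\perp V_b,\quad|z''|\le\delta .
\]
These sets are disjoint, and their elements have norm between $\frac12$ and $2$.

Fix $z\in Z_t$. In this paragraph the implied constants do not depend on $\eta$. For $e\in E_j$ we have $v_e(\bar z)=t_j(v_e(z_j)+O(\eta))$. Let $x$ agree with $x^*$ on $E'$ and satisfy $|x-x^*|\le\eta$. Expand $D(x)\bar z$ in the basis $(u_e)_{e\in E'}$. For $e\in E_j$ the coefficient of $u_e$ is $O(\eta t_j)$. Indeed, the terms $t_iD(x)z_i'$ with $i<j$ lie in $\Gamma_{j-1}$, the term with $i=j$ is within $O(\eta t_j)$ of $\Gamma_{j-1}$ by \eqref{eq:incidence}, and the later terms have size $O(\eta t_j)$. Adding $y_e$ to $x_e$ changes this coefficient by $y_ev_e(\bar z)$ and changes no other. Thus, for small $\eta$, all coefficients have modulus at most $\delta$ when each $y_e$ lies in a certain disc of radius $\asymp\delta/t_j$, on which $|y_e|=O(\eta)$.

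Now fix $\eta$ so small that all the points obtained in this way lie in $\Omega$. Then, for a constant $C_0$,
\[
\vol\{x\in\Omega:|D(x)z|\le C_0\delta\}\gtrsim\prod_j(\delta/t_j)^{\beta|E_j|}\qquad(z\in Z_t).
\]
Also $\vol Z_t\asymp\delta^{\beta(\ell-\dim V_b)}\prod_jt_j^{\beta\dim X_j}$. By \eqref{eq:sizes} and $t_1=1$, the product of these two expressions is $\delta^{\beta(\ell+d-1)}$. There are $\gtrsim\log^{b-1}(1/\delta)$ sequences $t$. Hence
\[
\vol\{(x,z):x\in\Omega,\ \tfrac12\le|z|\le2,\ |D(x)z|\le C_0\delta\}\gtrsim\delta^{\beta(\ell+d-1)}\log^{b-1}(1/\delta).
\]
For fixed $x$, the slice of this set has volume $\lesssim\delta^{\beta(\ell-1)}$ by the choice of $\Omega$. It is empty unless $\smin(D(x))\le2C_0\delta$. Dividing and rescaling $\delta$ proves the lemma.
\end{proof}

Take a witness for a critical chain of length $\kappa$. Let $b_+$ and $b_-$ be the lengths of the corresponding tight chains, so that $b_++b_-=\kappa$. Let $p$ be a minor of $A$ of order $\rho-1$ that is nonzero at the witness, with $p=1$ if $\rho=1$. Apply Lemma~\ref{lem:regular} to $A_+$ with $x_-$ fixed, and then to $A_-$ with the new $x_+$ fixed, skipping a family if its chain has length zero. We obtain a point $x^*$ with $\rank A(x^*)\ge\rho-1$ that is regular for tight chains of lengths $b_+$ and $b_-$. After scaling, $x^*$ lies in the interior of $Q$.

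By Lemma~\ref{lem:split}(b), $\dim\ker A_\pm(x^*_\pm)=1$ whenever $b_\pm\ge1$. On a neighborhood $\Omega_+\times\Omega_-\subseteq Q$ of $x^*$ we have $w\gtrsim1$, and so $\sigma_\rho(A)\lesssim s_+s_-$ by Lemma~\ref{lem:split}(c). If one of $b_\pm$ is zero, the lower bound follows from Lemma~\ref{lem:lower} and $s_\pm\le1$.

Otherwise put $\alpha=\beta d$, $\Phi_\pm(t)=\vol\{x_\pm\in\Omega_\pm:s_\pm\le t\}$ and $M=\max(s_-,\sqrt\eps)$. Since $\eps/M\le\sqrt\eps$, two applications of Lemma~\ref{lem:lower} give, for small $\eps$,
\begin{align*}
\vol\{x\in\Omega_+\times\Omega_-:s_+s_-\le\eps\}
&\ge\int_{\Omega_-}\Phi_+(\eps/M)\,dx_-
\gtrsim\eps^\alpha\log^{b_+-1}(1/\eps)\int_{\Omega_-}M^{-\alpha}\,dx_-\\
&=\eps^\alpha\log^{b_+-1}(1/\eps)\int_{\sqrt\eps}^\infty\alpha\,\Phi_-(t)\,t^{-\alpha-1}\,dt\\
&\gtrsim\eps^\alpha\log^{b_++b_--1}(1/\eps).
\end{align*}
This is the lower bound in \eqref{eq:main} for small $\eps$, and monotonicity extends it to $\eps\le\frac12$. Together with Appendix~\ref{app:limit}, it completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.

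\section{Application to Topological Interference Management}\label{sec:tim}
\subsection{System Model}
We use the linear model of \cite{NEA}. Transmitter $i$ sends $B_iz_i$ over $n$ time slots, where $B_i$ has full column rank and does not depend on the fading. Receiver $j$ hears its own transmitter and a set $I_j$ of others, and observes
\[
\Lambda_{jj}B_jz_j+\sum_{i\in I_j}\Lambda_{ij}B_iz_i+\text{white noise}.
\]
Let $P_j$ be the orthogonal projection whose kernel is spanned by the interfering columns. A zero-forcing receiver applies $P_j$ and then inverts $H_j=P_j\Lambda_{jj}B_j$. Put $\gamma_j=\smin(H_j)$. The decodability condition of \cite{NEA} is $\gamma_j>0$.

After inversion, the largest noise variance among the $m_j$ streams is within a constant factor of $\gamma_j^{-2}$. At a fixed rate per stream, the outage event therefore lies between two events of the form $\{\mathsf{SNR}\cdot\gamma_j^2\le\text{constant}\}$. The \emph{diversity order} is the exponent with which its probability decays in $\mathsf{SNR}$.

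\subsection{The Diversity Order of a Linear Scheme}
Put $\phi_j(J)=\sum_{i\in I_j}\dim(\cS_J\cap\cB_i)-|J|$ and $\tau_j=\max_J\phi_j(J)$, and define
\begin{equation}\label{eq:dj}
d_j=1+\tau_j-\max\big\{\phi_j(J)+\dim(\cS_J\cap\cB_j):\ \cS_J\cap\cB_j\ne0\big\}.
\end{equation}

\begin{thm}\label{thm:tim}
Suppose that the coefficients of the links into receiver $j$ satisfy (D). If $d_j\le0$, then $\gamma_j=0$ almost surely. If $d_j\ge1$, then
\[
\eps^{\beta d_j}\lesssim\Prob(\gamma_j\le\eps)\lesssim\eps^{\beta d_j}\log^{n-1}(1/\eps),\qquad0<\eps\le\tfrac12 .
\]
In the latter case the receiver can decode almost surely, and its zero-forcing diversity order is $\beta d_j/2$.
\end{thm}

\begin{proof}
The function $\gamma_j$ is homogeneous of degree one in the coefficients, so by \eqref{eq:reduce} we may work with volume in $Q$.

Let $J$ attain the maximum in \eqref{eq:dj}, and put $V=\{z_j:B_jz_j\in\cS_J\}\ne0$. For almost every choice of the interfering coefficients, the interference matrix has a kernel of dimension $\tau_j$, by Theorem~\ref{thm:main}. Fix such a choice. The interference space then meets $\cS_J$ in dimension at least $\phi_j(J)+|J|-\tau_j$, and so
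\[
\dim P_j\cS_J\le\tau_j-\phi_j(J)=\dim V+d_j-1 .
\]
Now $H_j$ is a rank-one family in the entries of $\Lambda_{jj}$, and $(V,P_j\cS_J)$ is a cover for it. If $d_j\le0$, then $H_j$ is never injective.

Let $d_j\ge1$. Either $H_j$ is never injective, or its least maximizing cover is $(0,0)$. In the second case $(V,P_j\cS_J)$ is competing, so Theorem~\ref{thm:general} applies to $H_j$ with $d\le d_j$. In both cases the volume of the slice $\{\gamma_j\le\eps\}$, divided by $\eps^{\beta d_j}$, has a positive lower limit. Fatou's lemma gives the lower bound.

For the upper bound, apply Step 1 to the ensemble $B_D$ formed by the users in $\{j\}\cup I_j$. Its set function is $\phi(J)=\phi_j(J)+\dim(\cS_J\cap\cB_j)$. Since $d_j\ge1$, we have $\phi\le\tau_j$. A maximizer $J$ of $\phi_j$ therefore maximizes $\phi$ and has $\cS_J\cap\cB_j=0$. Hence $\tau_0=\tau_j$ and $U_0\subseteq\{z:z_j=0\}$.

Let $D=A_+$, whose domain has dimension $\ell\le\rho\le n$, and let $X'=\{z:z_j=0\}/U_0$. If $U\supseteq U_0$ and $U/U_0\not\subseteq X'$, then $\Gamma(U)=\cS_J$ for a set $J$ with $\cS_J\cap\cB_j\ne0$. Consequently
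\[
\dim\big(\Gamma(U)/W_0\big)-\dim(U/U_0)+1\ge\tau_0-\phi(J)+1\ge d_j .
\]
For a flag $\pi$ from Step 2, let $k_\pi<\ell$ be the last index with $V_{k_\pi}\subseteq X'$. Then $a_k\ge1$ for all $k$, and $a_k\ge d_j$ for $k>k_\pi$.

We have $\gamma_j=\min\{|B_Dz|:|z_j|=1\}$. So if $\gamma_j\le2^{-L}$ with $L\ge2$, there is a unit vector $z^0$ in the domain of $D$ with $r=\dist(z^0,X')>0$ and $|Dz^0|\le2^{-L}r$. Choose $\delta=2^{-N}$ with $\delta/2<2^{-L}r\le\delta$. The unit vectors $z$ within $\delta$ of a unimodular multiple of $z^0$ have $\nu$-measure $\gtrsim\delta^{\beta(\ell-1)}$. They satisfy $|Dz|\le2\delta$ and $\dist(z,X')\ge r/2\ge2^{L-2}\delta$. By \eqref{eq:type}, their types satisfy
\[
\sum_{k>k_\pi}g_k=\log_2(t_{k_\pi+1}/\delta)\ge L-O(1).
\]
Thus the sum of $h_{\pi,g}$ over all $(\pi,g)$ with this property is $\gtrsim1$ on $\{\gamma_j\le2^{-L}\}$. We integrate using Lemma~\ref{lem:flags}(b). The sums over the $g_k$ with $k\le k_\pi$ converge, and the remaining sum is $\lesssim2^{-\beta d_jL}L^{\ell-1}$.
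\end{proof}

\begin{remk}
Let $\rho_j=\sum_{i\in I_j}m_i-\tau_j$ be the almost sure dimension of the interference. Taking $J=[n]$ in \eqref{eq:dj} gives $d_j\le n-\rho_j-m_j+1$. Under complex fading that satisfies (D), a decodable receiver whose signal and interference fill all $n$ dimensions therefore has diversity order exactly one. Each further unit of diversity requires an unused dimension.
\end{remk}

\section{Conclusion}
For a fixed ensemble with randomly scaled rows, and for coefficients satisfying (D), we found the exact order of the probability that the smallest nonzero singular value is at most $\eps$. The intersections of the column spaces with sparse subspaces determine its polynomial exponent. By Example~\ref{ex:kappa} and Claim~\ref{claim:next}, the dimensions of these intersections determine neither the logarithmic exponent nor the exponent of the next singular value. The same method gave the zero-forcing diversity order in topological interference management. We have not estimated how the constants depend on the design, and the exact logarithmic factor in Theorem~\ref{thm:tim} remains to be found.

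\appendices
\section{Existence of the Limit}\label{app:limit}
We use the following theorem of Comte, Lion and Rolin \cite{CLR}; see also \cite{CM}. In a bounded semialgebraic family of sets, the volume, as a function of the parameter, is a finite sum of products of globally subanalytic functions and logarithms of positive globally subanalytic functions. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. Hence, for a one-parameter family, the volume either vanishes for all small $\eps$ or is asymptotic to $c\,\eps^a\log^k(1/\eps)$ for some $c>0$, rational $a$ and integer $k\ge0$.

Put $\psi(\eps)=\eps^{\beta d}\log^{\kappa-1}(1/\eps)$. Let $\mu_\eps$ be Lebesgue measure restricted to $\{\sigma_\rho(A)\le\eps\}$ and divided by $\psi(\eps)$. For a bounded box $\Omega$, Step 3 and homogeneity show that $\mu_\eps(\Omega)$ is bounded. By the preceding paragraph it has a finite limit as $\eps\to0$.

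On a fixed cube, a continuous $f$ is a uniform limit of step functions on boxes. So its integral against $\mu_\eps$ over that cube converges. As in \eqref{eq:reduce}, the integral outside $2^{k_0}Q$ is
\[
\lesssim\sum_{k>k_0}\frac{\psi(2^{-k}\eps)}{\psi(\eps)}\le\sum_{k>k_0}2^{-k}(k+1)^{\kappa-1},
\]
which tends to zero as $k_0\to\infty$, uniformly in $\eps\le\frac12$. Therefore $\int f\,d\mu_\eps$ converges. The limit is finite and positive by \eqref{eq:main}.

\section{Proof of Claim~\ref{claim:next}}\label{app:next}
For all these designs $\dim(\cS_J\cap\cB_i)=\max(0,|J|-2)$, so $\rho=4$. Row $t$ of $B_D$ is $R_t=(\lambda_t,\lambda_ta_t,\mu_t,\mu_tb_t)$, where $\lambda_t,\mu_t$ are the diagonal entries of $\Lambda_1,\Lambda_2$. By \eqref{eq:reduce} it suffices to estimate volumes in $Q$.

If $a=b$, the rank is at most two whenever $\Lambda_2$ is a multiple of $\Lambda_1$. Hence $\sigma_3\lesssim\eps$ if $|\mu_t-\mu_1\lambda_t/\lambda_1|\le\eps$ for $t=2,3,4$. These three conditions hold on a subset of $Q$ of volume $\gtrsim\eps^{3\beta}$.

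Now suppose that the cross-ratios differ. This property is invariant under permutations of the rows, so it suffices to treat the region where $R_1$ and $R_2$ are the two longest rows. Row $t$ ranges over a plane $\mathcal{L}_t$, and any two of these planes meet only at $0$. Thus $|R_1\wedge R_2|\asymp|R_1||R_2|$. Put $\mathcal{H}=\spn(R_1,R_2)$, and suppose that $\sigma_3(B_D)\le\eps$. For $t=3,4$, the submatrix on rows $1,2,t$ has $\sigma_1\sigma_2\lesssim|R_1||R_2|$ and $\sigma_3\le\eps$. Therefore
\[
\dist(R_t,\mathcal{H})=\frac{|R_1\wedge R_2\wedge R_t|}{|R_1\wedge R_2|}\lesssim\eps .
\]

The plane $\mathcal{H}$ depends only on the point $((\lambda_1:\mu_1),(\lambda_2:\mu_2))$ in a product of two projective lines. Represent both pairs by unit vectors. The quotient map $\mathcal{L}_t\to\F^4/\mathcal{H}$ is never zero, so by compactness its norm is $\asymp1$. Its determinant has modulus $\asymp|\Delta_t|$, where
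\[
\Delta_t=\lambda_1\mu_2(a_1-a_t)(b_2-b_t)-\lambda_2\mu_1(a_2-a_t)(b_1-b_t).
\]
Given $R_1$ and $R_2$, the admissible pairs $(R_3,R_4)$ therefore have volume
\begin{equation}\label{eq:two}
\lesssim\eps^{2\beta}\min(1,\eps/|\Delta_3|)^\beta\min(1,\eps/|\Delta_4|)^\beta .
\end{equation}
Each equation $\Delta_t=0$ defines the graph of a M\"obius map, and $\Delta_t$ vanishes to first order there. Since the cross-ratios differ, $\Delta_3$ and $\Delta_4$ are independent combinations of $\lambda_1\mu_2$ and $\lambda_2\mu_1$. Their only common zeros are $\lambda_1=\lambda_2=0$ and $\mu_1=\mu_2=0$, and in an affine chart at either point they form a system of local coordinates. Finally,
\[
\int_{|u|\le1}\min(1,\eps/|u|)^\beta\,du\lesssim\eps^\beta\log(1/\eps).
\]
Integrating \eqref{eq:two} over finitely many charts gives the bound $\eps^{4\beta}\log^2(1/\eps)$.

\end{document}
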